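# A Short Proof that Knapsack-Cover Duals Yield Fair Cost-Shares, One Facility at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to divide the cost of a *covering integer program (CIP)* among its users so that no group pays more than it would alone, a condition called the *core property*. Aarts, Dentes, Wu, and Shmoys proved that every feasible dual solution of the knapsack-cover relaxation induces such a division. We prove their theorem, in full generality, by observing that one set function is nondecreasing. The proof inspects a single dual constraint. It needs neither the primal relaxation, nor the validity of the knapsack-cover inequalities, nor an exchange of summations. We also give short LP-free proofs that the *price-of-fair-sharing* is at most $\min\{\Gamma,1+\ln\Delta\}$, where $\Gamma$ and $\Delta$ are the row and column sparsity, and that cross-monotonic shares can recover a $1/\Delta$ fraction of the cost.

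**Keywords:** Cost sharing · Covering integer programs · Knapsack-cover inequalities

## 1 Introduction

Dual solutions of linear programs are a classical source of stable cost allocations. The idea appears in Owen's work on production games [15], and was developed for combinatorial problems by Deng, Ibaraki, and Nagamochi [6] and by Goemans and Skutella [8]. For general CIPs, the natural relaxation is too weak for this purpose. Aarts, Dentes, Wu, and Shmoys [1] therefore used the knapsack-cover relaxation of Carr, Fleischer, Leung, and Phillips [3]. Their main theorem says that charging each user its own part of a feasible dual objective satisfies the core property.

Their proof, the only one we know of, is a weak-duality computation. It adds up the dual constraints of the facilities in a group's optimal solution and rearranges the resulting triple sum. It then applies the knapsack-cover inequalities, whose validity is taken from [3].

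We replace these steps with one observation: *the cost of the open facilities, plus the dual value of the requirement still unmet, never decreases when a facility is opened.* With nothing open, this quantity is the group's payment. With the group's optimal solution open, it is the group's optimal cost. The original proof is already short, so the saving is modest in absolute terms. However, the whole argument now uses only the definitions, and it is about as long as a proof of the validity statement alone.

To pass from their theorem to bounds on the price-of-fair-sharing, Aarts et al. invoke LP-rounding algorithms. Sections 5 and 6 give direct arguments for these bounds and for their cross-monotonic guarantee. The proof of the main theorem, in Section 4, does not depend on those sections.

## 2 Covering programs and fair shares

A CIP has a finite set $\mathcal U$ of users and a finite set $\mathcal F$ of facilities. Facility $i$ costs $c_i>0$ and contributes $a_{ij}\ge0$ to user $j$, whose requirement is $r_j>0$. The data need not be integers. A set $X\subseteq\mathcal F$ *serves* $j$ if $\sum_{i\in X}a_{ij}\ge r_j$, and we assume that $\mathcal F$ serves everyone. We abbreviate $\sum_{i\in X}c_i$ to $c(X)$, and do the same for other vectors.

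For $J\subseteq\mathcal U$, let $c^*_J$ be the least cost of a set serving every user in $J$. Nonnegative cost-shares $\xi$ have the *core property* if

$$\xi(J)\le c_J^*\qquad\text{for all }J\subseteq\mathcal U .$$

If $R$ is the largest total $\xi(\mathcal U)$ of such shares, the *price-of-fair-sharing* is $c^*_{\mathcal U}/R$.

Let $N_j=\{i:a_{ij}>0\}$. The row sparsity is $\Gamma=\max_j|N_j|$. For a group $J$, let $\Delta_J=\max_i|\{j\in J:i\in N_j\}|$. The column sparsity is $\Delta=\Delta_{\mathcal U}$.

## 3 The knapsack-cover dual

For $S\subseteq\mathcal F$, Carr et al. [3] define the *residual requirements* and *residual contributions*

$$r_j^S=\max\Big\{r_j-\sum_{i\in S}a_{ij},\,0\Big\},\qquad
a_{ij}^S=\begin{cases}\min\{a_{ij},\,r_j^S\}&\text{if } i\notin S,\\[2pt] 0&\text{if } i\in S.\end{cases}$$

A vector $\mathbf y=(y_j^S)_{j\in\mathcal U,\,S\subseteq\mathcal F}$ is *dual feasible* for their relaxation if $\mathbf y\ge0$ and

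$$\sum_{j\in\mathcal U}\sum_{S\subseteq\mathcal F}a_{ij}^S\,y_j^S\le c_i\qquad\text{for all }i\in\mathcal F. \tag{1}$$

Its *value* is $\sum_j\sum_S r_j^Sy_j^S$.

Several algorithms find integer solutions whose cost is bounded in terms of the optimal value. Carr et al. [3] obtain the factor $\Gamma$, and Kolliopoulos and Young [10] obtain $O(1+\log\Delta)$. Chekuri and Quanrud [4] obtain $\ln\Delta+\ln\ln\Delta+O(1)$ for large $\Delta$. None of these results is used in our proofs.

## 4 Cost-shares from a monotone potential

The following is the main theorem of [1].

**Theorem 1 (Aarts, Dentes, Wu, and Shmoys).** *For every dual feasible $\mathbf y$, the cost-shares*

$$\xi_j=\sum_{S\subseteq\mathcal F}r_j^S\,y_j^S,\qquad j\in\mathcal U,$$

*have the core property.*

These shares add up to the value of $\mathbf y$. The algorithmic consequence drawn in [1] is therefore immediate.

**Corollary 1.** *If $X$ serves all users and costs at most $\alpha$ times the value of a dual feasible $\mathbf y$, then the shares above have the core property and recover at least $c(X)/\alpha$.*

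*Proof of Theorem 1.* Fix a group $J$, and for $X\subseteq\mathcal F$ put

$$\Phi(X)=c(X)+\sum_{j\in J}\sum_{S\subseteq\mathcal F}r_j^{S\cup X}\,y_j^S .$$

Add a new facility $i$ to $X$. The residual $r_j^{S\cup X}$ falls by at most $a_{ij}$, by at most $r_j^S$ (it lies in $[0,r_j^S]$), and not at all if $i\in S$. In other words, it falls by at most $a_{ij}^S$. By (1) and $\mathbf y\ge0$, the double sum falls by at most $c_i$, while $c(X)$ rises by exactly $c_i$. Hence $\Phi$ is nondecreasing.

If $X$ is a cheapest set serving $J$, then every residual in $\Phi(X)$ is zero, so

$$\xi(J)=\Phi(\emptyset)\le\Phi(X)=c_J^*. \qquad\square$$

That residuals fall more slowly once more facilities are open is the familiar submodularity of truncated coverage. Treating the coefficients of a covering constraint as marginal values goes back to Wolsey [16]. Invariants that combine cost paid with cost remaining are also common in local-ratio analyses; see Koufogiannakis and Young [11]. Our contribution here is to apply this viewpoint to Theorem 1.

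The validity of the knapsack-cover inequalities is now a consequence rather than an ingredient. Set one variable $y_j^S$ to $1$ and the rest to $0$, and take costs $c_i=a_{ij}^S+\varepsilon$. Theorem 1 with $\varepsilon\to0$ gives $r_j^S\le\sum_{i\in X}a_{ij}^S$ for every $X$ serving $j$. Thus every self-contained proof of the theorem must do at least the work of proving these inequalities.

The proof also covers the extension, mentioned in [1], in which up to $d_i$ copies of facility $i$ may be bought. Let $S$ stand for all $d_i$ copies of each of its members, and let $S\cup X$ take the larger multiplicity of each facility. Then add copies to $X$ one at a time.

## 5 Bounding the price-of-fair-sharing directly

Aarts et al. obtain the bounds $\Gamma$ and $O(1+\log\Delta)$ by combining Corollary 1 with [3,10]. Both bounds can be proved without a relaxation.

**Theorem 2.** *The price-of-fair-sharing of a CIP is at most $\min\{\Gamma,\,1+\ln\Delta\}$. A solution and shares achieving the factor $\Gamma$ can be found in polynomial time.*

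For $\Gamma$ we use the algorithm of Koufogiannakis and Young [11], which extends that of Bar-Yehuda and Even [2], and read its step sizes as cost-shares.

For $\Delta$ we use the greedy set cover method [5,16], weighting each user by its stand-alone cost $w_j=c^*_{\{j\}}>0$. Li, Sun, Wang, and Lou [12] used greedy cost-shares for integer data, and Meir, Bachrach, and Rosenschein [13] studied cost recovery in general subadditive games. Stand-alone solutions also drive the repair step in [4]. The logarithmic argument below is an existence proof, and its shares are not claimed to come from a dual solution. For a polynomial-time logarithmic guarantee, one still uses Corollary 1 with [4,10].

*Proof of Theorem 2, the factor $\Gamma$.* Give each facility a balance $b_i=c_i$, and process the users in any order. On user $j$'s turn, let $\xi_j$ be the least $t\ge0$ for which $\{i\in N_j:b_i\le t\}$ serves $j$. This is either $0$ or one of the balances. Then replace $b_i$ by $\max\{b_i-\xi_j,0\}$ for each $i\in N_j$.

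At the end, the set $X$ of facilities with zero balance serves everyone. The turn of $j$ removes at most $\Gamma\xi_j$ from the total balance, so $c(X)\le\Gamma\,\xi(\mathcal U)$.

Now let $Y$ serve a group $J$. When the turn of $j\in J$ begins, some $i\in Y\cap N_j$ has $b_i\ge\xi_j$, by the minimality of $\xi_j$. This turn therefore lowers $b(Y)$ by at least $\xi_j$. Since $b(Y)$ starts at $c(Y)$, never rises, and stays nonnegative, we get $\xi(J)\le c(Y)$. $\square$

*Proof of Theorem 2, the factor $1+\ln\Delta$.* If $Y$ is optimal for $J$, then $Y\cap N_j$ serves $j$ for each $j\in J$. Hence

$$w(J)\le\sum_{j\in J}c(Y\cap N_j)\le\Delta_J\,c_J^*. \tag{2}$$

So the shares $w_j/\Delta$ have the core property, which gives $w(\mathcal U)\le\Delta R$.

Start with $K=\mathcal U$. While $K\ne\emptyset$, choose a nonempty $J\subseteq K$ minimizing $\theta=c_J^*/w(J)$, buy an optimal solution for $J$, and remove $J$ from $K$.

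Consider one step, before the removal. Singletons show that $\theta\le1$. Charging $\theta w_j$ to each $j\in K$ and nothing to the other users has the core property, because any group $I$ pays $\theta\,w(I\cap K)\le c^*_{I\cap K}\le c^*_I$. Thus $\theta\le R/w(K)$, and the step costs

$$c_J^*=\theta\,w(J)\le\int_{w(K\setminus J)}^{w(K)}\min\{1,R/t\}\,dt .$$

The intervals of integration tile $[0,w(\mathcal U)]$, and the purchases together serve everyone. Therefore

$$c^*_{\mathcal U}\le\int_0^{\Delta R}\min\{1,R/t\}\,dt=(1+\ln\Delta)\,R. \qquad\square$$

Logarithmic growth in $\Delta$ cannot be avoided, even for set cover [12].

## 6 Cross-monotonic cost-shares

When the served group $K$ can vary, shares $\xi_j(K)$ are *cross-monotonic* if enlarging $K$ never raises the share of a user already in it. Moulin and Shenker [14] showed how such shares yield group-strategyproof mechanisms. Following Li et al. [12], Aarts et al. buy a separate solution for each user. They recover a $1/(2\Delta)$ fraction of the cost, and ask whether the factor $2\Delta$ is tight for non-binary contributions. We keep their purchasing scheme but change the charges.

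**Theorem 3.** *Let $\rho\ge1$, and for each user $j$ fix a set $X_j$ that serves $j$ and has $c(X_j)\le\rho w_j$. For a nonempty group $K$, buy $X=\bigcup_{j\in K}X_j$ and charge each $j\in K$*

$$\xi_j(K)=\frac{c(X_j)}{\rho\,\Delta_K}.$$

*These shares are cross-monotonic, have the core property on $K$, and recover at least $c(X)/(\rho\Delta)$.*

*Proof of Theorem 3.* The shares are cross-monotonic because $\Delta_K$ is nondecreasing in $K$. By (2), a group $J\subseteq K$ pays at most $w(J)/\Delta_K\le c_J^*$. Finally, $c(X)\le\sum_{j\in K}c(X_j)$ and $\Delta_K\le\Delta$. $\square$

Taking $\rho=1$ gives the factor $\Delta$. Finding $X_j$ is a minimum-cost knapsack problem, which can be approximated within $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$ [7]. This gives the factor $(1+\varepsilon)\Delta$ in polynomial time. So $2\Delta$ is not the best attainable factor, although Immorlica, Mahdian, and Mirrokni [9] show that order $\Delta$ is necessary even for set cover.
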